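# The Exact Cost of Screening in Assisted Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In assisted learning, a learner Alice wants to know how much another learner, Bob, would improve her predictions before she reveals her task or pays for joint training. Bob therefore sends her a single sketch of his data. We determine how accurately any sketch can convey this improvement, measured by the partial $R^2$ in Gaussian linear regression. Let the learners hold $p_A\le p_B$ covariates whose canonical correlations, apart from shared variables, are at most $\rho$. If the sketch size in bits is much larger than $p_Bp_A^{1-1/k}$ and much smaller than $p_Bp_A^{1-1/(k+1)}$, the minimax absolute error converges to $1/\{2T_k(1/\rho)^2\}$, where $T_k$ is the Chebyshev polynomial. The error thus has infinitely many phase transitions, each of which lets Alice foresee one more update of the joint training. The same law holds for $\epsilon$-differentially private sketches of $n$ subjects, with $n\epsilon^2$ in place of the size. The lower bounds cover arbitrary encodings and rest on a new inequality for random rotations.

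**Keywords:** assisted learning, data valuation, sketching, differential privacy, minimax risk, one-way communication

## 1 Introduction

Organizations increasingly hold different measurements of the same people, and each could predict better with help from the others. Assisted learning (Xian et al., 2020; Diao et al., 2022) lets a learner Alice ("A") obtain such help from a learner Bob ("B") without pooling their data. Help is costly, so A would like to know beforehand what it is worth.

Zhang, Yang and Ding (2024) proposed a separate screening stage for this purpose. B sends one random projection of his data matrix, possibly with noise. A sends nothing, so her task stays hidden. She tests whether B's coefficients vanish. After a rejection, the two train a model by alternately refitting their own coefficients. That paper proves that the test is consistent in fixed dimension. However, knowing that the gain is nonzero does not tell A whether it is worth its price.

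*Example 1:* A vendor posts one preview of a large panel of customer attributes. A lender will buy access if it reduces her unexplained variance by 20%, but not if the reduction is 10%.

*Example 2:* A biobank releases one differentially private summary. Hospitals with undisclosed outcomes use it to decide whether to apply for a joint study.

This paper determines how large the sketch must be for such decisions.

Several lines of work are related. If A has no covariates, the task is distributed correlation testing, and order $p_B$ bits are necessary and sufficient (Sahasranand and Tyagi, 2021; see also Hadar et al., 2019). Haghifam et al. (2026) study private assessment of data sharing for classification. Long et al. (2026) develop high-dimensional assisted training, and Auddy et al. (2026) show that interaction improves private estimation of vertically split coefficients. Lower bounds quadratic in the dimension are known when a whole coefficient vector must be returned (Arjevani and Shamir, 2015; Dagan et al., 2019).

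The closest work on the scalar target is by Kong and Valiant (2018), who estimate explained variance from few pooled observations through moments and polynomial approximation. We borrow that strategy, together with the device of multiplying matrix sketches (Li et al., 2014; Braverman et al., 2018). The closest lower bounds come from the hidden matching and hypermatching problems (Gavinsky et al., 2007; Verbin and Yu, 2011). Applied to spectral sums, they give bounds below the dimension of the matrix (Li and Woodruff, 2016).

Two difficulties remain.

1. B does not know what A already has. His value depends on the inverse of the conditional covariance of his covariates given hers, which neither learner can compute alone.
2. A sketch can be any function of B's data. To our knowledge, no lower bound above order $p_B$ was known for estimating his value to constant accuracy under bounded collinearity.

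Our results are as follows.

- **(R1) Exact minimax error.** We find an infinite sequence of critical sketch sizes, sharp in order, and the exact limiting error between them. A whitened and rounded version of the sketch of Zhang et al. (2024), with a different decoder, is optimal among all encodings. The same law governs differential privacy.
- **(R2) Screening can cost more than training.** With $p$ covariates per learner, any fixed accuracy is reached by training with $p^{1+o(1)}$ bits. Screening needs $p^{2-1/k}$ bits, where $k$ grows as the required error shrinks.
- **(R3) A lower-bound method.** A product of $K$ random $d\times d$ rotations, interleaved with the receiver's rotations, stays hidden from any message of $o(d^{2-1/K})$ bits. The proof uses a transport argument in place of hypercontractivity.

Section 2 presents the procedures and the statistical theorems. Section 3 states the results on rotations, and Section 4 concludes. All proofs are in the appendices.

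## 2 Screening from a Sketch

There are $n$ i.i.d. observations of $(Y,X^A,X^B)\in\mathbb R\times\mathbb R^{p_A}\times\mathbb R^{p_B}$. A holds $(\mathbf y,\mathbf X^A)$ and B holds $\mathbf X^B$, with rows aligned. The *value* of B is the fraction of A's prediction error that he can remove:
$$\Delta=1-\frac{\operatorname{Var}(Y\mid X^A,X^B)}{\operatorname{Var}(Y\mid X^A)}.$$

**Condition 1.** The vector $(Y,X^A,X^B)$ is centered Gaussian. Both $(Y,X^A)$ and $X^B$ have nonsingular covariance. Each canonical correlation between $X^A$ and $X^B$ either equals one or is at most $\rho\in(0,1)$.

**Condition 2.** $p_A\to\infty$, $p_A\le p_B$, and $n/p_B\to\infty$.

Let $\mathcal P_\rho$ be the class of laws satisfying Condition 1. Correlations equal to one correspond to shared variables, which the learners need not be able to identify.

In a *screening procedure*, B computes a sketch $S$ from $\mathbf X^B$, private randomness, and a shared seed $\omega$ independent of the data. A then outputs $\hat\Delta\in[0,1]$ from $S$, $\omega$ and her own data. The sketch has *size at most $C$* if the mutual information $I(S;\mathbf X^B\mid\omega)$ is at most $C$ bits under every law in the class. This covers all $C$-bit messages and also noisy real-valued ones. Our upper bound uses an ordinary $C$-bit message and no seed. Define
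$$\mathcal R_\rho(C)=\inf_{\text{size}\le C}\ \sup_{\mathcal P_\rho}\ \mathbb E|\hat\Delta-\Delta|.$$
With $\theta=\operatorname{arcosh}(1/\rho)$, the answer involves
$$C_k=p_B\,p_A^{1-1/k}\quad(k\ge1),\qquad \eta_k=\frac1{T_k(1/\rho)^2}=1-\tanh^2(k\theta)\quad(k\ge0).$$

### 2.1 The Gains of Assisted Training

Let $W\in\mathbb R^{p_A+1}$ consist of the standardized residual of $Y$ on $X^A$, followed by the whitened $X^A$. Let $Z$ be the whitened $X^B$, and put $R=\mathbb E(WZ^\top)$, so that $\|R\|\le1$. Write $e$ for the first coordinate vector and $\Pi=I-ee^\top$. Define
$$g=R^\top e,\qquad Q=R^\top\Pi R,\qquad \mu_j=\mu_j(R)=g^\top Q^{j-1}g=e^\top RR^\top(\Pi RR^\top)^{j-1}e.\tag{1}$$

These numbers form the learning curve of alternating training with squared loss. Let $P_1,P_2,\dots$ be the projections onto the spans of $X^B,X^A,X^B,\dots$, and start from A's standardized residual $W_1$. Each update leaves a residual orthogonal to the span just used. It follows by induction that update $j$ removes $\pm P_j\cdots P_1W_1$, whose variance is $\mu_j$. Thus $\mu_j$ is the *gain of the $j$th update*. Lemma 1 shows that $\Delta=\sum_{j\ge1}\mu_j$.

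### 2.2 Screening Procedure

Fix $k\ge1$. The procedure uses the first $n_0$ rows and $t$ random directions.

**Step 1:** B forms an $n_0\times p_B$ matrix $\mathbf B$ whose orthonormal columns span his covariates. He draws independent uniform unit vectors $u_1,\dots,u_t$. For each $i$, he rounds the entries of $\sqrt{n_0}\,\mathbf Bu_i$ to neighboring integers, independently and without bias. He does this twice and sends the two results $\zeta_i,\zeta_i'$.

Each integer vector has $\ell_1$ norm at most $2n_0$, so a signed unary code uses at most $4n_0$ bits. The sketch has at most $8n_0t$ bits.

**Step 2:** A forms an $n_0\times(p_A+1)$ matrix $\mathbf A$ with orthonormal columns. The first is her normalized least squares residual, and the others span her covariates. She sets
$$h_i=\mathbf A^\top\zeta_i/\sqrt{n_0},\qquad h_i'=\mathbf A^\top\zeta_i'/\sqrt{n_0}.$$

**Step 3:** A takes $k$ disjoint batches of $\lfloor t/k\rfloor$ directions and lets $\hat\Omega_j$ be the average of $p_Bh_ih_i'^\top$ over batch $j$. She computes
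$$\hat\mu_j=e^\top\hat\Omega_1\Pi\hat\Omega_2\cdots\Pi\hat\Omega_je,\qquad \hat\Delta_k=\sum_{j=1}^kq_j\hat\mu_j,$$
where the $q_j$ are the coefficients of the polynomial
$$q(x)=\sum_{j=1}^kq_jx^{j-1}=\frac{1-\eta_kT_k(\sqrt x/\rho)^2}{1-x}.\tag{2}$$
She reports $\hat\Delta_k+\eta_k/2$, clipped to $[0,1]$.

**Theorem 1.** *Assume Condition 2, and fix $\rho$ and $k$.*

1. *If $k\ge1$ and $C/C_k\to\infty$, then for suitable $n_0,t$ the procedure uses at most $C$ bits and estimates $\mu_1,\dots,\mu_k$ consistently, uniformly over $\mathcal P_\rho$. Its maximal risk is at most $\eta_k/2+o(1)$.*
2. *If $k\ge0$ and $C/C_{k+1}\to0$, then $\mathcal R_\rho(C)\ge\eta_k/2-o(1)$, however large $n$ is.*

*In particular, when $C_k\ll C\ll C_{k+1}$,*
$$\mathcal R_\rho(C)\longrightarrow\frac1{2\,T_k(1/\rho)^2}.$$

The first $k$ gains cannot be estimated uniformly consistently when $C/C_k\to0$. Otherwise Step 3 would give a limiting risk of at most $\eta_k/2<\eta_{k-1}/2$. Hence $C_k$ is the order of the sketch needed to foresee $k$ updates.

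For $p_A=p_B=p$ and $\rho=0.9$, the theorem gives the following values.

| Sketch size | Limiting minimax error |
|---|---|
| $C\ll p$ | 0.500 |
| $p\ll C\ll p^{3/2}$ | 0.405 |
| $p^{3/2}\ll C\ll p^{5/3}$ | 0.232 |
| $p^{5/3}\ll C\ll p^{7/4}$ | 0.108 |
| $p^{7/4}\ll C\ll p^{9/5}$ | 0.045 |

Next, consider the decision in Example 1. For fixed $0\le\delta_0<\delta_1<1$, A tests
$$\mathrm H_0:\Delta\le\delta_0\quad\text{against}\quad\mathrm H_1:\Delta\ge\delta_1.$$

**Corollary 1.** *Assume Condition 2 and fix $\rho$. Suppose that*
$$\tanh^2\{(k-1)\theta\}<\delta_0/\delta_1<\tanh^2(k\theta),$$
*or that $\delta_0=0$ and $k=1$. The smallest possible sum of the two maximal error probabilities over $\mathcal P_\rho$ tends to zero if $C/C_k\to\infty$, and to one if $C/C_k\to0$.*

The exact null hypothesis of Zhang et al. (2024) is therefore the cheapest case, $k=1$. Without a bound on collinearity, estimating the value requires a sketch almost as large as the cross-covariance matrix.

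**Theorem 2.** *Assume Condition 2, and let $\rho$ vary so that $(1-\rho)\log^2p_A\to0$. If $C=o(p_Ap_B/\log^3p_A)$, then $\mathcal R_\rho(C)\to1/2$, the risk of the constant guess $1/2$.*

### 2.3 Privacy Protection

A sketch is $\epsilon$-differentially private if, given the seed, changing one row of $\mathbf X^B$ changes the probability of every event by at most a factor $e^\epsilon$. We put no limit on its length. In this subsection B knows the covariance of his own covariates, so he can compute $Z$ for each subject. Let $\mathcal R^{\rm priv}_\rho(n,\epsilon)$ be the resulting minimax risk.

Put $\gamma=\tanh(\epsilon/2)$, $m=\lceil p_B/\gamma^2\rceil$, $n_0=\lfloor n/2\rfloor$ and $t=\lfloor n/(4m)\rfloor$. From the last $n-n_0$ subjects, form $t$ groups of $2m$. The first two steps change as follows.

**Step 1′:** B draws a uniform unit vector $u_i$ for group $i$. For each subject in that group he sends $\operatorname{sign}(u_i^\top Z)$, flipped with probability $1/(1+e^\epsilon)$. This is randomized response (Warner, 1965), so the sketch is even locally private.

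**Step 2′:** From the first $n_0$ rows, A finds the linear map that takes her rows to those of $\sqrt{n_0}\,\mathbf A$. She applies this map to each subject in the groups and multiplies the result by the subject's bit and by $\sqrt{\pi/2}/\gamma$. The averages over the two halves of group $i$ are $h_i$ and $h_i'$.

**Theorem 3.** *Assume Condition 2, fix $\rho$ and $k$, and let $\epsilon\in(0,1]$ be allowed to vary. If $k\ge1$ and $n\epsilon^2/C_k\to\infty$, this procedure has maximal risk at most $\eta_k/2+o(1)$. If $k\ge0$ and $n\epsilon^2/C_{k+1}\to0$, then $\mathcal R^{\rm priv}_\rho(n,\epsilon)\ge\eta_k/2-o(1)$.*

Thus, between the thresholds, one randomized bit per subject is asymptotically as good as any private release that B could compute from his whole dataset.

### 2.4 Comparison with Assisted Training

Let $p_A=p_B=p$, and suppose the learners simply run $j$ training updates on $n_0$ rows, where $n_0/p\to\infty$ slowly. The relative decreases in the training loss are $\mu_i(\mathbf A^\top\mathbf B)$, $i\le j$. By Lemmas 1 and 3, their sum is within $\rho^{2j}+o_p(1)$ of $\Delta$. Each update transmits one $n_0$-vector. Since projections are contractions, $O(\log n_0)$ bits per entry suffice after normalization.

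Any fixed accuracy is therefore available through training for $p^{1+o(1)}$ bits. Screening with a fixed error below $\rho^2/2$ needs at least order $p^{3/2}$ bits, and the exponent approaches two as the error decreases. This gap is the price that A pays for remaining silent.

## 3 Products of Random Rotations

The lower bounds reduce to the following problem. B holds $M=(M_1,\dots,M_K)\in SO(d)^K$. A holds $\xi=(N_1,\dots,N_{K-1},v,w)$, where $N_j\in SO(d)$ and $v,w$ are unit vectors. Put
$$H=M_KN_{K-1}M_{K-1}\cdots N_1M_1.$$
For $s\in(-1,1)$, define a law $\mathbb P_s$ as follows. All the rotations and $v$ are independent and uniform. Given them, $w$ has the Poisson density
$$L_M(\xi)=\frac{1-s^2}{\|w-sHv\|^d}\tag{3}$$
relative to the uniform law. Its conditional mean is $sHv$. Under $\mathbb P_0$, the inputs $M$ and $\xi$ are independent. For $s$ near $\pm1$, the vector $w$ is close to $\pm Hv$.

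**Theorem 4.** *Fix $s\in(-1,1)$ and let $d\to\infty$. Let $S$ be generated from $M$ alone, by any random mapping with $I(S;M)\le\mathcal I$. Suppose that either*

- *(a) $K\ge2$ is fixed and $\mathcal I=o(d^{2-1/K})$, or*
- *(b) $K\ge\log d$, $K^2=o(d)$ and $\mathcal I=o(d^2/K)$.*

*Then the total variation distance between the laws of $(S,\xi)$ under $\mathbb P_s$ and $\mathbb P_0$ tends to zero.*

This is a dense analogue of hidden hypermatching. Interleaved group products were studied by Gowers and Viola (2015). Hypercontractivity on spheres and compact groups underlies related work by Klartag and Regev (2011), Arunachalam et al. (2023) and Ellis et al. (2024). As in that literature, we expand a chi-squared divergence in irreducible representations. Our messages are much longer than $d$, and we control the expansion by the following inequality.

**Proposition 1.** *Let $d\ge4$ and $b>0$. Let $M,M'$ be independent elements of $SO(d)^K$, each with density at most $e^b$ relative to Haar measure. For $0<r<1$,*
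$$\mathbb E\prod_{j=1}^K\frac{1-r^2}{\det(I-rM_j^\top M_j')}\le2\exp\left\{\frac r{(1-r)^2}\left(\frac{16b}d+36K\right)\right\}.$$

For fixed $r$ and $K$, a direct use of concentration gives an exponent of order $\sqrt b$. The improvement to $b/d$ comes from independence. Each of $M$ and $M'$ is within distance $4\sqrt{b/d}$ of an element with density at most two, and moving just one of them already controls the product. Only a mixed second difference remains.

## 4 Concluding Remarks

We have found the exact limiting accuracy with which one message can reveal the value of a collaborator, under either a size or a privacy constraint. The result also applies to streaming, because the memory of a one-pass algorithm that has read B's columns is a sketch. In our hard instances, $\Delta$ is the ordinary $R^2$ and the covariates have a covariance with condition number at most $(1+\rho)/(1-\rho)$.

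Some questions remain open. We have not determined the risk when $C$ is a constant multiple of $C_k$, or when $p_A$ is much larger than $p_B$. The private procedure uses B's own covariance. It would also be useful to find the corresponding laws for logistic regression and for a small number of replies from A.

## Appendix A: Organization of the Proofs

Appendix B proves the upper bounds. Appendix C proves Proposition 1 and Theorem 4. Appendix D embeds the rotation problem in a regression and proves the lower bounds. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. An upper bound on information in bits also holds in nats, which we use below.

## Appendix B: Proof of the Upper Bounds

We treat in turn the extrapolation error, the sketching error and the sampling error.

**Lemma 1 (Extrapolating the gains).** *Under Condition 1, $\Delta=\sum_{j\ge1}\mu_j$ and $\sum_{i>j}\mu_i\le\rho^{2j}\Delta$. Moreover, $\Delta_k=\sum_{j\le k}q_j\mu_j$ satisfies $(1-\eta_k)\Delta\le\Delta_k\le\Delta$.*

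*Proof.* The residual of $Z$ on $X^A$ has covariance $I-Q$, and its covariance with $W_1$ is $g$. Hence $\Delta=g^\top(I-Q)^+g$.

The nonzero eigenvalues of $Q$ are squared canonical correlations. Since $Q+gg^\top=R^\top R\preceq I$, the vector $g$ is orthogonal to the eigenspace of eigenvalue one. Only eigenvalues $x\in[0,\rho^2]$ therefore contribute, and the geometric series gives the first two claims.

The numerator of (2) is a polynomial of degree $k$ in $x$ that vanishes at one, so $q$ is indeed a polynomial. On $[0,\rho^2]$ we have $1-\eta_k\le(1-x)q(x)\le1$. As $\Delta_k=g^\top q(Q)g$, the last claim follows. ∎

**Lemma 2 (Products of independent estimates).** *Let $\tilde R$ be a fixed $(p_A+1)\times p_B$ matrix with $\|\tilde R\|\le2$. Let the triples $(u_i,h_i,h_i')$ be independent, with $u_i$ uniform on the sphere. Given $u_i$, let $h_i,h_i'$ be independent, with mean $\tilde Ru_i$ and covariance at most $8I/p_B$. If $t/p_A^{1-1/k}\to\infty$, then $\mathbb E\{\hat\mu_j-\mu_j(\tilde R)\}^2\to0$ for $j\le k$, uniformly over such laws.*

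*Proof.* The matrices $\hat\Omega_j$ are independent with mean $\Omega=\tilde R\tilde R^\top$, and $\|\Omega\|\le4$. For a unit vector $a$,
$$\mathbb E\{(a^\top h_i)^2\mid u_i\}\le(a^\top\tilde Ru_i)^2+8/p_B.$$
The right side has $L^2$ norm at most $(4\sqrt3+8)/p_B\le15/p_B$. Put $\tau=225/\lfloor t/k\rfloor$. Conditional independence and the Cauchy–Schwarz inequality give, for all $a,a'$,
$$\mathbb E\{a^\top(\hat\Omega_j-\Omega)a'\}^2\le\tau\|a\|^2\|a'\|^2.$$
Summing over coordinate vectors $a$ gives $\mathbb E\|\hat\Omega_ja'\|^2\le\{16+(p_A+1)\tau\}\|a'\|^2$. Now write
$$\hat\mu_j-\mu_j(\tilde R)=\sum_{i=1}^je^\top(\Omega\Pi)^{i-1}(\hat\Omega_i-\Omega)(\Pi\hat\Omega_{i+1})\cdots(\Pi\hat\Omega_j)e.$$
By independence, each term has second moment at most $\tau\{16+(p_A+1)\tau\}^{k-1}$. This tends to zero because $\tau\to0$ and $p_A^{k-1}\tau^k\to0$. ∎

Let $\mathbf W$ contain the first $n_0$ observations of $W$ as rows. Define $\Lambda$ by $\sqrt{n_0}\,\mathbf A=\mathbf W\Lambda^\top$.

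**Lemma 3 (Sample and population gains).** *If $n_0/p_B\to\infty$, then $\|\Lambda\|\to1$, $\mu_j(\Lambda R)-\mu_j\to0$ and $\mu_j(\mathbf A^\top\mathbf B)-\mu_j\to0$ for each fixed $j$, in probability and uniformly over $\mathcal P_\rho$.*

*Proof.* The covariance of $(W,Z)$ has norm at most two and dimension at most $2p_B+1$. Its sample version $\hat\Sigma$ differs from it by $O_p(\sqrt{p_B/n_0})$ in operator norm (Davidson and Szarek, 2001).

Partition $\hat\Sigma_{WW}$ into blocks of sizes $1$ and $p_A$. By the definition of $\mathbf A$,
$$\Lambda^\top e=\frac{(1,\,-\hat\Sigma_{12}\hat\Sigma_{22}^{-1})^\top}{(\hat\Sigma_{11}-\hat\Sigma_{12}\hat\Sigma_{22}^{-1}\hat\Sigma_{21})^{1/2}},\qquad \Lambda^\top\Pi\Lambda=\operatorname{diag}(0,\hat\Sigma_{22}^{-1}).$$
These differ from $e$ and $\Pi$ by $o_p(1)$ in norm. Hence $\|\Lambda^\top\Lambda-I\|=o_p(1)$ as well.

Up to a right orthogonal factor, which does not affect (1), we have $\mathbf A^\top\mathbf B=\Lambda R'$ with $R'=\hat\Sigma_{WZ}\hat\Sigma_{ZZ}^{-1/2}$ and $\|R'-R\|=o_p(1)$. Thus, for both $\Lambda R$ and $\Lambda R'$, the vector $g$ and the matrix $Q$ in (1) change by $o_p(1)$ in norm. ∎

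**Proof of Theorem 1(1).** Take
$$n_0=\min\{n,\lceil p_B\sqrt{C/C_k}\rceil\},\qquad t=\lfloor C/(8n_0)\rfloor.$$
Then $n_0/p_B\to\infty$ and $t/p_A^{1-1/k}\to\infty$. Given the data and $u_i$, the vectors $h_i,h_i'$ have mean $\mathbf A^\top\mathbf Bu_i$ and covariance at most $I/(4n_0)$. Lemmas 2 and 3 give uniform consistency of the $\hat\mu_j$, so $\hat\Delta_k=\Delta_k+o_p(1)$. By Lemma 1, $|\Delta_k+\eta_k/2-\Delta|\le\eta_k/2$. The loss is bounded after clipping, and the risk bound follows. ∎

**Upper bound in Corollary 1.** Reject when $\hat\Delta_k>\{\delta_0+(1-\eta_k)\delta_1\}/2$. By Lemma 1, $\Delta_k\le\delta_0$ under $\mathrm H_0$, while $\Delta_k\ge(1-\eta_k)\delta_1>\delta_0$ under $\mathrm H_1$. ∎

**Upper bound in Theorem 3.** Condition on the first $n_0$ rows, on the event $\|\Lambda\|\le2$. A's transformed row is $\Lambda W$. Since $\mathbb E(W\mid Z)=RZ$, a subject's bit $\beta$ satisfies
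$$\mathbb E(\beta W\mid u_i)=\gamma\sqrt{2/\pi}\,Ru_i.$$
Thus $h_i,h_i'$ have conditional mean $\Lambda Ru_i$ and covariance at most $\pi\Lambda\Lambda^\top/(2\gamma^2m)\preceq8I/p_B$. Also $t\asymp n\epsilon^2/p_B\gg p_A^{1-1/k}$. Apply Lemmas 1–3 as before. ∎

## Appendix C: Proofs of Proposition 1 and Theorem 4

We first construct a coupling and deduce Proposition 1. We then express the relevant chi-squared divergence as a series and bound its terms.

### C.1 Known facts

Let $d\ge4$, and let $\sigma$ be Haar measure on $\mathbb G=SO(d)^K$. Use the metric given by $\|M-M'\|_F^2=\sum_j\|M_j-M_j'\|_F^2$. Write $F_a$ for the closed $a$-neighborhood of a set $F$, and $\Phi$ for the standard normal distribution function.

**(F1) Concentration.** The Ricci curvature of $\mathbb G$ is $(d-2)/4\ge d/8$ (Anderson et al., 2010, Appendix F), and geodesic distance dominates Frobenius distance. Consequently (Bakry and Ledoux, 1996; Bakry et al., 2014), for closed $F$ and $L$-Lipschitz $f$,
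$$\sigma(F_a)\ge\Phi\{\Phi^{-1}(\sigma(F))+a\sqrt{d/8}\},\qquad \mathbb E_\sigma e^{\lambda(f-\mathbb E_\sigma f)}\le e^{4\lambda^2L^2/d}.$$

**(F2) Strassen's theorem (1965).** Let $\nu_1,\nu_2$ be probability measures on compact metric spaces, and let $\mathcal C$ be a closed relation between the spaces. Suppose that $\nu_1(F)\le\nu_2\{y:(x,y)\in\mathcal C\text{ for some }x\in F\}$ for every closed $F$. Then some coupling of $\nu_1,\nu_2$ is concentrated on $\mathcal C$.

**(F3) Spherical harmonics** (Axler et al., 2001; Bröcker and tom Dieck, 1985). The harmonics of degree $\ell$ form an absolutely irreducible orthogonal representation $\pi_\ell$ of $SO(d)$, with character $\chi_\ell$. For $\ell\ge1$ its dimension is
$$D_\ell=\binom{d+\ell-2}{\ell}+\binom{d+\ell-3}{\ell-1},$$
which is increasing in $\ell$ and at least $(d/\ell)^\ell$. If $\{\phi_{\ell i}\}_i$ is an orthonormal basis, then
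$$\frac{1-s^2}{\|w-sx\|^d}=\sum_{\ell\ge0}s^\ell\sum_i\phi_{\ell i}(x)\phi_{\ell i}(w),\qquad \sum_{\ell\ge0}r^\ell\chi_\ell(O)=\frac{1-r^2}{\det(I-rO)}.\tag{4}$$
For Haar $N$, Schur's lemma gives $\mathbb E\chi_\ell(N)=0$ when $\ell\ge1$, and
$$\mathbb E\chi_\ell(N^\top ONO')=\chi_\ell(O)\chi_\ell(O')/D_\ell.\tag{5}$$

### C.2 Proof of Proposition 1

**Lemma 4 (A short coupling).** *If $M$ has law $\nu\le e^b\sigma$, it can be coupled with an element $U$ whose law is at most $2\sigma$, so that $\|M-U\|_F\le4\sqrt{b/d}$ almost surely.*

*Proof.* Put $a=4\sqrt{b/d}$. We claim that $\nu(F)\le2\sigma(F_a)$ for every closed $F$. The cases $\sigma(F)\in\{0,1\}$ are immediate. Otherwise write $\sigma(F)=\Phi(-x)$. By (F1),
$$\sigma(F_a)\ge\Phi(-x+\sqrt{2b}).$$
If $x\le\sqrt{2b}$, this is at least $1/2$. If $x>\sqrt{2b}$, it is at least $e^b\Phi(-x)\ge\nu(F)$, because $\Phi(-y-z)\le e^{-z^2/2}\Phi(-y)$ for $y,z\ge0$. The claim follows.

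Add an isolated point $\star$ to the first space. Relate $\star$ to every point of $\mathbb G$, and relate two points of $\mathbb G$ when their distance is at most $a$. By the claim, (F2) applies to $(\nu+\delta_\star)/2$ and $\sigma$. Condition the resulting coupling on its first coordinate not being $\star$, an event of probability $1/2$. ∎

For $K$-tuples $X,X'$ of matrices with operator norm at most one, define
$$\Psi(X,X')=\sum_{j=1}^K\log\frac{1-r^2}{\det(I-rX_j^\top X_j')}.$$
The determinants are positive, and $G_j=(I-rX_j^\top X_j')^{-1}$ has norm at most $1/(1-r)$. The derivatives in a direction $E$ for $X$ and a direction $E'$ for $X'$ are
$$\partial_E\Psi=r\sum_j\operatorname{tr}(G_jE_j^\top X_j'),$$
$$\partial_{E'}\partial_E\Psi=\sum_j\left\{r\operatorname{tr}(G_jE_j^\top E_j')+r^2\operatorname{tr}(G_jX_j^\top E_j'G_jE_j^\top X_j')\right\}.$$
Therefore
$$|\partial_E\Psi|\le\frac{r\sqrt{Kd}}{1-r}\|E\|_F,\qquad |\partial_{E'}\partial_E\Psi|\le\frac r{(1-r)^2}\|E\|_F\|E'\|_F.\tag{6}$$

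Take independent pairs $(M,U)$ and $(M',U')$ from Lemma 4. The segments from $U$ to $M$ and from $U'$ to $M'$ stay in the domain of $\Psi$. Integrating the second bound in (6) over them gives
$$\Psi(M,M')\le\Psi(U,M')+\Psi(M,U')-\Psi(U,U')+\frac r{(1-r)^2}\frac{16b}d.\tag{7}$$

The function $\Psi$ is symmetric. If one argument is Haar and the other is any fixed element of $\mathbb G$, its mean is a constant $\bar\Psi$. By (4), $e^\Psi$ then has mean one, so Jensen's inequality gives $\bar\Psi\le0$.

In each of the three $\Psi$ terms on the right of (7), the arguments are independent and one has law at most $2\sigma$. By (F1) and (6), each term therefore satisfies
$$\mathbb E\exp\{\pm3(\Psi-\bar\Psi)\}\le2\exp\{36Kr^2/(1-r)^2\}.$$
Center the three terms at $\bar\Psi$, which leaves one extra summand $\bar\Psi\le0$. Exponentiate (7), apply Hölder's inequality with exponents $3,3,3$, and use $r^2\le r$. This proves Proposition 1. ∎

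### C.3 The chi-squared series

We may assume $s\ne0$.

**Lemma 5 (Mixtures with bounded density).** *Let $K\ge2$, $\nu\le e^b\sigma$, $\tau=16b/(Kd)+36$ and $c=3e^4$. Suppose that*
$$d(c\tau/d)^K\to0\quad\text{and}\quad K^2\tau/d\to0.\tag{8}$$
*Then $\mathbb E_0\{\int L_M(\xi)\,\nu(dM)-1\}^2\to0$, uniformly in $\nu$.*

*Proof.* Let $M,M'$ be independent with law $\nu$. Let $H,H'$ be their products, formed with the same $N_1,\dots,N_{K-1}$. By (4), averaging over uniform $w$ and then $v$ gives
$$\mathbb E_{v,w}L_ML_{M'}=\sum_{\ell\ge0}s^{2\ell}\sum_i\mathbb E_v\phi_{\ell i}(Hv)\phi_{\ell i}(H'v)=\sum_{\ell\ge0}s^{2\ell}\chi_\ell(H^\top H').$$
Write $H=\tilde HN_1M_1$ and $H'=\tilde H'N_1M_1'$. By (5), averaging over $N_1$ turns $\chi_\ell(H^\top H')$ into $\chi_\ell(\tilde H^\top\tilde H')\chi_\ell(M_1^\top M_1')/D_\ell$. Repeating this step shows that the quantity in the lemma equals
$$\sum_{\ell\ge1}s^{2\ell}D_\ell^{1-K}\psi_\ell,\qquad \psi_\ell=\mathbb E\prod_{j=1}^K\chi_\ell(M_j^\top M_j').\tag{9}$$
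All the series converge absolutely, since $|\chi_\ell|\le D_\ell$ and $D_\ell$ is polynomial in $\ell$ for fixed $d$.

For any degrees $\ell_1,\dots,\ell_K$,
$$\mathbb E\prod_j\chi_{\ell_j}(M_j^\top M_j')=\Big\|\mathbb E\bigotimes_j\pi_{\ell_j}(M_j)\Big\|_F^2\ge0.$$
We may therefore expand the left side of Proposition 1 by (4) and keep only the term with all degrees equal to $\ell$. For every $r\in(0,1)$, this gives
$$\psi_\ell\le2\left[r^{-\ell}\exp\{r\tau/(1-r)^2\}\right]^K.\tag{10}$$

First take $r=\ell/(2\ell+\tau)$. Then $r\tau/(1-r)^2\le4\ell$, so $\psi_\ell\le2\{c\max(\ell,\tau)/\ell\}^{K\ell}$. Since $D_\ell\ge(d/\ell)^\ell$, term $\ell$ of (9) is at most $2a_\ell^\ell$, where
$$a_\ell=\frac d\ell\left\{\frac{c\max(\ell,\tau)}d\right\}^K.$$
Put $\ell_0=\lfloor d/(2c^2)\rfloor$ and consider three ranges.

*Degrees $\ell\le\tau$.* Here $a_\ell\le d(c\tau/d)^K\to0$, so their total contribution tends to zero.

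*Degrees $\tau<\ell\le\ell_0$.* Since $K\ge2$,
$$a_\ell=c^K(\ell/d)^{K-1}\le(c^2\ell/d)^{K-1}\le c^2\ell/d\le1/2.$$
Their contribution is at most $2\sum_{\ell\ge1}(c^2\ell/d)2^{1-\ell}=8c^2/d$.

*Degrees $\ell>\ell_0$.* Use (10) with $r=|s|^{1/K}$ instead, for which $1-r\ge(1-|s|)/K$. We have $D_\ell\ge D_{\ell_0}\ge e^{\ell_0}$ and $K-1\ge K/2$. The contribution is thus at most
$$\frac2{1-|s|}\exp\left[K\left\{\frac{K^2\tau}{(1-|s|)^2}-\frac{\ell_0}2\right\}\right],$$
which tends to zero by (8). ∎

### C.4 Proof of Theorem 4

Take $b=\kappa_d(\mathcal I+Kd)$, where $\kappa_d\to\infty$ slowly enough that $\tau=o(d^{1-1/K})$ in case (a) and $\tau=o(d/K^2)$ in case (b). Then (8) holds. For its first part in case (b), note that eventually $d(c\tau/d)^K\le de^{-2K}\le1/d$.

Let $f_S$ be the posterior density of $M$ given $S$, and let $\varepsilon_S$ be the posterior probability of $\{f_S>e^{b-1}\}$. Since $x\log x\ge-1$, we have $\mathbb E\log^+f_S(M)\le\mathcal I+1$. Markov's inequality gives
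$$\mathbb E\varepsilon_S\le(\mathcal I+1)/(b-1)\to0.$$

Given $S$, the density of $\xi$ under $\mathbb P_s$ relative to $\mathbb P_0$ is $\int L_Mf_S(M)\,\sigma(dM)$. If $\varepsilon_S\le1/2$, condition the posterior on $\{f_S\le e^{b-1}\}$. This changes it by $\varepsilon_S$ in total variation and leaves a density at most $e^b$. By Lemma 5, the two conditional laws of $\xi$ are then within $\varepsilon_S+o(1)$, uniformly in $S$. If $\varepsilon_S>1/2$, their distance is trivially at most $2\varepsilon_S$. The law of $S$ is the same under both measures, so averaging over $S$ completes the proof. ∎

## Appendix D: Proof of the Lower Bounds

We first build a scalar Gaussian path whose two ends can be combined with either sign. We then replace its nodes by vectors and hide the sign in a product of rotations. The construction draws on moment matching in functional estimation (Lepski et al., 1999) and on the tridiagonal examples of convex optimization (Nesterov, 2004). In Sections D.1 and D.2, let $k\ge1$, $K=k+1$ and $\delta\in(0,1)$.

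### D.1 A scalar path

**Lemma 6 (The extremal path).** *There is a positive definite tridiagonal correlation matrix $\Gamma$, indexed by $0,\dots,2K$, such that $x\sim N(0,\Gamma)$ has the following properties.*

1. *The canonical correlations between $(x_2,x_4,\dots,x_{2K-2})$ and $(x_1,x_3,\dots,x_{2K-1})$ are at most $\rho$.*
2. *The conditional mean of $(x_0,x_{2K})$ given $x_1,\dots,x_{2K-1}$ has variances $\delta(1-\eta_k/2)$ and covariance $\delta\eta_k/2$.*

*Proof.* Let $P$ be the transition matrix of simple random walk on the path graph $1,\dots,2K-1$, and let $D$ be the diagonal matrix of degrees. The matrix $J=D^{1/2}PD^{-1/2}$ is symmetric, has zero diagonal and has norm one. Take $I-\rho J$ as the interior block of $\Gamma$. Interior variables of equal parity are independent, and the cross-covariance between the two parities is a submatrix of $-\rho J$. This proves the first property.

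Let $G=(I-\rho J)^{-1}$ and $f_i=\cosh\{(2K-1-i)\theta\}$. Since $\rho\cosh\theta=1$, we have $(f-\rho Pf)_i=0$ for every $i\ge2$. The first column of $G$ is thus proportional to $D^{1/2}f$, and
$$G_{2K-1,1}/G_{11}=1/\cosh(2k\theta).$$

Set $\Gamma_{01}=\Gamma_{2K-1,2K}=a$. By reflection symmetry, the covariance matrix in the second property has eigenvectors $(1,\pm1)$ and eigenvalues
$$a^2G_{11}\{1\pm1/\cosh(2k\theta)\}.$$
The ratio of the smaller to the larger is $\tanh^2(k\theta)=1-\eta_k$. Choose $a$ so that the larger is $\delta$. This gives the stated entries. Both eigenvalues are below one, so $\Gamma$ is positive definite by the Schur complement criterion. ∎

### D.2 Embedding the rotations

Let $d=\lfloor p_A/K\rfloor$, and let $\Gamma=LL^\top$ be the Cholesky factorization, in which $L$ is lower bidiagonal. Given $(M,\xi)$, put
$$O_0=O_{2K}=I,\qquad O_{2j-1}=M_j\ \ (1\le j\le K),\qquad O_{2j}=N_j\ \ (1\le j<K).$$
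For each subject, draw independent vectors $\Xi_0,\dots,\Xi_{2K}\sim N(0,I_d)$ and set
$$V_0=\Xi_0,\qquad V_i=L_{i,i-1}\Xi_{i-1}+L_{ii}O_i^\top\Xi_i\quad(1\le i\le2K).$$
B's covariates are $V_1,V_3,\dots,V_{2K-1}$. A's covariates are $V_2,V_4,\dots,V_{2K-2}$, and her response is
$$Y=(v^\top V_0+w^\top V_{2K})/\sqrt2.$$
Apart from the latent Gaussian vectors, B's data depend only on $M$ and A's depend only on $\xi$.

Each $V_i$ is standard Gaussian, nonadjacent vectors are independent, and $\mathbb E(V_{i+1}V_i^\top)=\Gamma_{i+1,i}O_i$. The vectors $\tilde V_i=(O_{i-1}\cdots O_0)^\top V_i$ therefore have joint covariance $\Gamma\otimes I_d$, and
$$Y=\{v^\top\tilde V_0+(H^\top w)^\top\tilde V_{2K}\}/\sqrt2.$$
The response has variance one and is independent of A's covariates. By Lemma 6, the law satisfies Condition 1 for every $(M,\xi)$, with value
$$\Delta=\delta\left\{1-\frac{\eta_k}2(1-\alpha)\right\},\qquad \alpha=w^\top Hv.\tag{11}$$

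To use all of B's dimensions, give him $m=\lfloor p_B/(Kd)\rfloor\ge p_B/(2Kd)$ independent copies of his part, with independent Haar tuples $M^{(1)},\dots,M^{(m)}$. Attach A's part to a uniformly chosen copy $\iota$, and draw $\xi$ given $M^{(\iota)}$ according to $\mathbb P_{\pm s}$, where $0<s<1$. Pad both sets of covariates with independent standard Gaussian variables. These additions affect neither Condition 1 nor (11). We obtain two priors on $\mathcal P_\rho$, with expectations $\mathbb E_+$ and $\mathbb E_-$, and $\mathbb E_\pm\alpha=\pm s$.

Under every law in these priors, $\mathbf X^B$ is a standard Gaussian matrix. Let $\Xi$ collect all the latent and padding variables, and let $S^*=(S,\omega,\Xi,\iota)$. By independence of the copies and data processing,
$$I(S^*;M^{(\iota)})=\frac1m\sum_{j=1}^mI(S;M^{(j)}\mid\omega,\Xi)\le\frac1mI(S;M^{(1)},\dots,M^{(m)},\Xi\mid\omega)\le\frac Cm\le\frac{2KdC}{p_B}.\tag{12}$$
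Given $M^{(\iota)}$, the element $S^*$ is independent of $\xi$, and its law does not depend on the sign. Everything A sees is a function of $(S^*,\xi)$. Hence, whenever the bound (12) satisfies Theorem 4, her views under the two priors are $o(1)$ apart in total variation. For every $\hat\Delta\in[0,1]$, (11) then gives
$$\mathbb E_+|\hat\Delta-\Delta|+\mathbb E_-|\hat\Delta-\Delta|\ge\mathbb E_+\Delta-\mathbb E_-\Delta-o(1)=s\delta\eta_k-o(1).\tag{13}$$

### D.3 Completing the proofs

**Theorem 1(2) for $k\ge1$.** If $C=o(C_{k+1})$, then (12) is $o(d^{2-1/K})$, so Theorem 4(a) applies. By (13), $\liminf\mathcal R_\rho(C)\ge s\delta\eta_k/2$. Let $s$ and $\delta$ increase to one. ∎

**Theorem 1(2) for $k=0$.** Let all covariates be independent standard Gaussians. Compare an independent standard Gaussian response, for which $\Delta=0$, with
$$Y=\sqrt\delta\,X^B_\iota+\sqrt{1-\delta}\,\varepsilon,$$
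for which $\Delta=\delta$. Here $\iota$ is a uniform coordinate, common to all subjects, and $\varepsilon$ is independent standard Gaussian noise. In the second model, independence of B's columns gives
$$I(S;\mathbf y\mid\omega)\le\frac1{p_B}\sum_jI(S;\mathbf X^B_{\cdot j}\mid\omega)\le\frac C{p_B}\to0.$$
By Pinsker's inequality, A's views in the two models are $o(1)$ apart. Her maximal risk is at least $\delta/2-o(1)$. Let $\delta$ increase to one. ∎

**Lower bound in Corollary 1.** For $k=1$, use the preceding pair with $\delta=\delta_1$. For $k\ge2$, use Section D.2 with $k-1$ in place of $k$, and choose $\delta\in(\delta_1,1)$ such that $(1-\eta_{k-1})\delta<\delta_0$. Since $\mathbb E_\pm(1\mp\alpha)=1-s$, Markov's inequality and (11) show that the two priors give mass $1-O(1-s)$ to $\mathrm H_1$ and $\mathrm H_0$, respectively. By Theorem 4(a), the sum of the maximal errors is at least $1-O(1-s)-o(1)$. Let $s$ increase to one. ∎

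**Theorem 2.** Take $K=\lceil\log p_A\rceil$. Then (12) is $o(d^2/K)$, so Theorem 4(b) applies; its conclusion does not involve $\rho$. Since $\theta\sim\sqrt{2(1-\rho)}$, we have $k\theta\to0$ and $\eta_k\to1$. Now (13) gives $\liminf\mathcal R_\rho(C)\ge s\delta/2$ for all $s,\delta<1$. The constant guess gives the matching upper bound. ∎

**Lower bound in Theorem 3.** For $\epsilon\le1$, the output laws of a private sketch on two neighboring datasets have Kullback–Leibler divergence at most $\epsilon(e^\epsilon-1)\le2\epsilon^2$ (Dwork et al., 2010). By independence of the rows and convexity of the divergence,
$$I(S;\mathbf X^B\mid\omega)\le\sum_{i=1}^nI(S;\mathbf X^B_i\mid\mathbf X^B_{-i},\omega)\le2n\epsilon^2\text{ nats}.$$
The sketch thus has size at most $3n\epsilon^2$ bits. B's covariance is the identity in all the hard instances, so knowing it does not help. The proof of Theorem 1(2) applies with $C=3n\epsilon^2$. ∎
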